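\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\conv}{conv}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\fkm}{\mathfrak{m}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setC}{\mathbb{C}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\title{Duality Gaps of Functional Sparse Models with Arbitrary Measurements}
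\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse functional programs fit continuous, nonlinear models to data while penalizing the measure of the support. Chamon, Eldar, and Ribeiro showed that these non-convex problems have no duality gap when the measure is non-atomic and the number of measurements is finite. We remove both hypotheses. For any finite measure space and any bounded measurement operator into a Hilbert space, we control the gap by one number: the integral over~$s>0$ of the size of the largest set on which the operator has a lower frame bound above~$s$. This estimate is optimal in terms of those sizes and, for every operator bounded on~$L_2$, matches the worst-case gap up to a logarithmic factor. It contains the Shapley--Folkman--Starr radius bound and can improve on it by a factor nearly linear in the dimension. Strong duality holds for all strictly feasible programs if and only if the operator has a positive lower frame bound on no set. This criterion remains valid for measurements in~$L_q$, $2\le q<\infty$. It fails for~$1<q<2$, by an example that also answers a question on narrow operators. For spectral estimation from infinitely many samples, we bound the gap by the squared lower Beurling density of the sampling times.
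\end{abstract}

\begin{IEEEkeywords}
Functional optimization, sparsity, duality gap, Lyapunov's convexity theorem, Shapley--Folkman theorem, sampling.
\end{IEEEkeywords}

\section{Introduction}

Many signals are superpositions of a few components drawn from a continuum and observed through a nonlinear device. Sparse functional programs~(SFPs) estimate such signals by seeking a function of small support that fits the data. Although SFPs are non-convex, Chamon, Eldar, and Ribeiro~\cite[Thm.~1]{CER} proved that a strictly feasible SFP has the same value as its Lagrangian dual, provided that the model has no point masses and that there are finitely many measurements. Like earlier results in economics and spectrum management~\cite{AP,LZ}, their proof rests on Lyapunov's convexity theorem, which needs both provisions. Yet point masses appear as soon as part of a dictionary is discrete, and a continuous-time record or an unending stream of samples is an infinite dimensional measurement.

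These two obstacles have been studied separately. In infinite dimensions, the range of a non-atomic vector measure has convex closure if the measure has a Bochner density~\cite{Uhl}. The range itself is convex if integration against the measure is injective on no set of positive measure~\cite{KR}. Kalogerias and Pougkakiotis~\cite{KP} used the latter fact to obtain strong duality under risk constraints, and Sagara~\cite{Sagara} treated Banach-valued constraints on saturated measure spaces. The closest qualitative result comes from the theory of narrow operators, i.e., operators for which every set supports $\pm1$-valued functions with arbitrarily small image. Randrianantoanina~\cite[Thm.~2.1]{Ran} proved that an operator on~$L_2[0,1]$ is narrow if and only if it is bounded below on no subspace~$L_2(E)$, as Rosenthal had done for~$L_1$~\cite{Ros}. The same question for~$L_q$, $1<q<2$, is posed in~\cite[Problem~1.6]{MPRS}. These theorems do not estimate the gap when their hypotheses fail.

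For finitely many point masses, the gap is usually estimated with the Shapley--Folkman theorem~\cite{Starr,AE}. In its metric form, this theorem bounds the squared distance between a sum of sets in~$\setR^p$ and its convex hull by the sum of the~$p$ largest squared radii. Later work has used sampling~\cite{KCA}, smoothness of the loss~\cite{BLOPW}, and the faces and local smoothness of the summands~\cite{DX}. A bound in terms of dimension and radii, however, cannot distinguish an orthogonal dictionary from the highly coherent ones produced by discretization.

In this paper, we treat both obstacles through the sets on which the measurement operator can be stably inverted. After formulating SFPs with general measurements~(Section~\ref{S:sfp}), we bound the duality gap by an integral of the sizes of these sets~(Theorem~\ref{T:gap}) and show that the bound is sharp~(Section~\ref{S:sharp}). We then prove that their absence is necessary and sufficient for strong duality~(Theorem~\ref{T:iff}). This contains~\cite[Thm.~1]{CER} and carries the criterion of~\cite{Ran} beyond Hilbert spaces. We also answer the question of~\cite{MPRS} in the negative~(Proposition~\ref{T:haar}). Finally, we evaluate the bound for Fourier sampling and for finite dictionaries~(Section~\ref{S:apps}).

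The perturbation argument we use descends from Lindenstrauss' proof of Lyapunov's theorem~\cite{Lin}. For matrices, rounding along directions of small singular value and bounding the error below by singular values of submatrices are ideas from discrepancy theory~\cite{Lar,NTZ}. The new ingredient is a concave function of the total variance that pays for the rounding error with constant one, on any measure space and in the presence of an arbitrary cost.

Throughout, vector spaces are real and complex spaces are viewed as real ones. We write~$\ind_E$ for the indicator of a set~$E$, $L_q(E)$ for the real functions in~$L_q$ that vanish outside~$E$, and~$L_r(\Omega;\calK)$ for the Bochner space of $\calK$-valued functions. Integrals without a differential are taken with respect to the measure~$\fkm$.

\section{General measurements and duality}\label{S:sfp}

\subsection{Sparse functional programs with general measurements}

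Let~$(\Omega,\calB,\fkm)$ be a finite measure space, possibly with atoms. Let~$\calK\neq\{0\}$ be a separable Hilbert space of \emph{features} and~$\calY$ a Banach space of \emph{measurements}. A \emph{measurement operator} is a bounded linear map
\[
A:L_r(\Omega;\calK)\to\calY,\qquad 1\le r<\infty .
\]
Fix~$\lambda>0$, a set~$\calP\subseteq\setC$, and functions~$F_0:\setC\times\Omega\to\setR$ and~$F:\setC\times\Omega\to\calK$. No convexity or continuity is required of them. A \emph{splice} of~$X_1,\dots,X_n$ is a function equal to~$X_j$ on~$E_j$, for a measurable partition~$E_1,\dots,E_n$ of~$\Omega$. Let~$\calX$ be a set of measurable functions~$\Omega\to\setC$ that is decomposable, i.e., closed under splicing.

Write~$F[X]$ for~$\beta\mapsto F(X(\beta),\beta)$, and likewise for~$F_0$. The admissible set~$\calA$ consists of those~$X\in\calX$ with~$X\in\calP$ a.e., $F_0[X]\in L_1$, and~$F[X]\in L_r(\Omega;\calK)$. It is again decomposable. For~$X\in\calA$, put
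\[
f_0(X)=\int_\Omega F_0[X]+\lambda\,\fkm(X\ne0),\quad \Phi(X)=A(F[X]).
\]
Given continuous convex functions~$g_0,\dots,g_m:\calY\to\setR$, $m\ge0$, we study
\begin{equation}\label{P:sfp}\tag{P}
\begin{aligned}
\minimize_{X\in\calA,\ z\in\calY}\quad& f_0(X)+g_0(z)\\
\text{subject to}\quad& g_i(z)\le0,\quad i=1,\dots,m,\\
& z=\Phi(X).
\end{aligned}
\end{equation}
Its infimum is denoted by~$P^\star$. We write~$P^\star(\epsilon)$ for the infimum when the equality is relaxed to~$\norm{z-\Phi(X)}\le\epsilon$. The program is \emph{strictly feasible} if there is an~$X^\dagger\in\calA$ with~$g_i(\Phi(X^\dagger))<0$ for~$i=1,\dots,m$.

The SFPs of~\cite{CER} are the case in which~$\fkm$ is the Lebesgue measure on a compact set, $\calK=\calY=\setC^p$, $r=1$, $A$ is integration over~$\Omega$, and~$g_0=0$.

\subsection{The Lagrangian dual as a convexification}

For~$\mu\in\calY^*$ and~$\nu\in\setR_+^m$, the dual function of~\eqref{P:sfp} is
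\begin{align*}
d(\mu,\nu)={}&\inf_{X\in\calA}\big[f_0(X)+\ip{\mu}{\Phi(X)}\big]\\
&+\inf_{z\in\calY}\Big[g_0(z)+\sum_{i=1}^m\nu_ig_i(z)-\ip{\mu}{z}\Big],
\end{align*}
and the dual value is~$D^\star=\sup d$. This value depends on the model only through
\[
\calC=\conv\{(f_0(X),\Phi(X)):X\in\calA\}\subseteq\setR\times\calY .
\]

We use the convex multiplier theorem~\cite[Sec.~8.3]{Lue} in the following form. Let~$\phi_0,\dots,\phi_m$ be real convex functions on a convex set, with~$\phi_1,\dots,\phi_m$ all negative at some point. If~$Q=\inf\{\phi_0:\phi_1,\dots,\phi_m\le0\}$ is finite, then~$Q=\inf(\phi_0+\sum_i\nu_i\phi_i)$ for some~$\nu\in\setR^m_+$. Any constrained minimizer also minimizes this sum and satisfies~$\nu_i\phi_i=0$. The next proposition is standard and is proved for completeness.

\begin{proposition}\label{T:dual}
If~\eqref{P:sfp} is strictly feasible, then
\begin{equation}\label{E:dual}
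D^\star=\inf\{c+g_0(z):(c,z)\in\calC,\ g_i(z)\le0,\ i\ge1\}.
\end{equation}
The infimum is unchanged if the inequalities are made strict. Moreover, $D^\star\le P^\star$, and the supremum defining~$D^\star$ is attained when finite.
\end{proposition}

\begin{proof}
Let~$Q\le P^\star$ be the right-hand side of~\eqref{E:dual}. Mixing with the point of~$\calC$ given by~$X^\dagger$ shows that strict inequalities yield the same infimum. For~$(c,z)\in\calC$, the first infimum in~$d$ is at most~$c+\ip{\mu}{z}$. Hence~$D^\star\le Q$, and we may assume~$Q>-\infty$.

The multiplier theorem gives~$\nu\in\setR^m_+$ such that~$c+G(z)\ge Q$ on~$\calC$, where~$G=g_0+\sum_i\nu_ig_i$. Separate~$\calC$ from the open convex set~$\{c+G(z)<Q\}$. We obtain~$(a,\mu)\ne0$ and~$\alpha$ such that~$ac+\ip{\mu}{z}$ is at least~$\alpha$ on the former and at most~$\alpha$ on the latter. Letting~$c\to-\infty$ shows~$a\ge0$. If~$a=0$, then~$\mu$ is bounded above on~$\calY$ and so vanishes, which is impossible. Normalizing~$a=1$, we get~$G(z)-\ip{\mu}{z}\ge Q-\alpha$ for all~$z$. Therefore~$d(\mu,\nu)\ge Q$.
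\end{proof}

\section{The duality gap and its implications}

By Proposition~\ref{T:dual}, the gap is the price of replacing an average of admissible functions by a single one. This section bounds that price, shows that the bound is sharp, and determines when it vanishes.

\subsection{Stable sets and the duality gap}

For a set~$E$ of positive measure and a measurable~$U:E\to\calK$ with~$\norm{U(\beta)}=1$, extended by zero outside~$E$, let
\[
\sigma(E,U)=\inf_{0\ne f\in L_\infty(E)}\frac{\norm{A(fU)}^2}{\norm{f}_{L_2}^2},
\]
and put~$\sigma(E)=\sup_U\sigma(E,U)$. We call~$E$ \emph{stable} if~$\sigma(E)>0$. For scalar features, $\sigma(E)$ is simply the lower frame bound of~$A$ on functions supported in~$E$.

Given a bounded measurable~$R:\Omega\to\setR_+$, define the \emph{stability profile}~$N$ and its integral~$V$ by
\begin{equation}\label{E:V}
N(s)=\sup_{E:\,\sigma(E)>s}\int_E R^2,\qquad V=\int_0^\infty N(s)\,ds,
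\end{equation}
where an empty supremum is zero. We say that~\eqref{P:sfp} \emph{has radius~$R$} if, for every~$\beta$, the set~$F(\calP,\beta)$ lies in a closed ball of radius~$R(\beta)$. Finally, a continuous convex~$G:\calY\to\setR$ \emph{has curvature at most~$L$}, for~$L>0$, if
\begin{equation}\label{E:curv}
G(z+h)+G(z-h)-2G(z)\le2L\norm{h}^2
\end{equation}
for all~$z,h$. In a Hilbert space, $\norm{y-z}^2$ has curvature one. Our main result is the following.

\begin{theorem}\label{T:gap}
Let~$\calY$ be a Hilbert space. Suppose that~\eqref{P:sfp} is strictly feasible and has radius~$R$, and that~$V<\infty$.
\begin{enumerate}[(i)]
\item For every~$\epsilon>2\sqrt V$,
\[
P^\star(\epsilon)\le D^\star\le P^\star .
\]
\item If~$g_0=0$, $D^\star$ is finite, and~$g_1,\dots,g_m$ are $1$-Lipschitz with~$g_i(\Phi(X^\dagger))\le-\xi<0$, then
\[
P^\star-D^\star\le\frac{2\sqrt V}{\xi}\,\big[f_0(X^\dagger)-D^\star\big].
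\]
\item If~$m=0$ and~$g_0$ has curvature at most~$L$, then
\[
P^\star\le D^\star+LV .
\]
\end{enumerate}
\end{theorem}

The number~$V$ depends only on the operator and the radius. It involves neither the dimension of~$\calY$ nor the non-convexity of the cost. In the setting of~\cite{CER}, the map~$f\mapsto A(fU)$ has finite rank and~$L_\infty(E)$ is infinite dimensional, so no set is stable and~$V=0$. In that case, even the radius assumption can be dropped~(Theorem~\ref{T:iff}).

\begin{proof}[Proof of Thm.~\ref{T:gap}]
Every~$(\bar c,\bar z)\in\calC$ is a convex combination of the points given by finitely many~$X_1,\dots,X_n\in\calA$. Let~$\calS\subseteq\calA$ be the set of their splices and let~$\calC_\calS$ be the closed convex hull of~$\{(f_0(X),\Phi(X)):X\in\calS\}$. This set is bounded and contains~$(\bar c,\bar z)$. The main step is the following rounding lemma.

\begin{lemma}\label{T:round}
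Let~$\calY$ be any Banach space. Suppose that, for a.e.~$\beta$, the points~$F[X_1](\beta),\dots,F[X_n](\beta)$ lie in a ball of radius~$R(\beta)$. If~$G$ has curvature at most~$L$, then for every~$(c,z)\in\calC_\calS$,
\[
\inf_{X\in\calS}\big[f_0(X)+G(\Phi(X))\big]\le c+G(z)+LV .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{A:round}.
\end{proof}

Part~(iii) follows from Lemma~\ref{T:round} with~$G=g_0$ and Proposition~\ref{T:dual}. For the other parts, the cost and the measurement error must be controlled separately. We claim that, for all~$a>\sqrt V$ and~$\eta>0$, some~$X\in\calS$ satisfies
\begin{equation}\label{E:hard}
f_0(X)\le\bar c+\eta,\qquad\norm{\Phi(X)-\bar z}\le2a .
\end{equation}

The idea is to move first to a cheaper point and spend the savings on rounding. Since~$\calC_\calS$ is weakly compact, there is a point~$(c',z')$ that minimizes~$c$ over~$\calC_\calS$ subject to~$\norm{z-\bar z}^2\le a^2$. This constraint is strict at~$(\bar c,\bar z)$. Hence there is~$\gamma\ge0$ such that~$(c',z')$ minimizes~$c+\gamma\norm{z-\bar z}^2$ over all of~$\calC_\calS$, with~$\norm{z'-\bar z}=a$ if~$\gamma>0$.

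Suppose~$\gamma>0$. The optimality condition~$c-c'+2\gamma\ip{z'-\bar z}{z-z'}\ge0$ can be written as
\begin{equation}\label{E:growth}
c+\gamma\norm{z-\bar z}^2\ge c'+\gamma a^2+\gamma\norm{z-z'}^2
\end{equation}
for all~$(c,z)\in\calC_\calS$. At~$(\bar c,\bar z)$, it gives~$\bar c\ge c'+2\gamma a^2$. Apply Lemma~\ref{T:round} at~$(c',z')$ with~$G=\gamma\norm{\cdot-\bar z}^2$. Since~$V<a^2$, we obtain~$X\in\calS$ with
\[
f_0(X)+\gamma\norm{\Phi(X)-\bar z}^2\le c'+2\gamma a^2 .
\]
Thus~$f_0(X)\le\bar c$, and~\eqref{E:growth} yields~$\norm{\Phi(X)-z'}\le a$.

Suppose instead that~$\gamma=0$, so that~$c'$ is the least cost in~$\calC_\calS$. Lemma~\ref{T:round} at~$(c',z')$ with~$G=\eta a^{-2}\norm{\cdot-z'}^2$ gives~$X\in\calS$ with
\[
f_0(X)+\eta a^{-2}\norm{\Phi(X)-z'}^2\le c'+\eta .
\]
As~$c'\le f_0(X)$ and~$c'\le\bar c$, we get~$\norm{\Phi(X)-z'}\le a$ and~$f_0(X)\le\bar c+\eta$. In both cases, \eqref{E:hard} follows from the triangle inequality.

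To prove~(i), take~$a=\epsilon/2$ and any~$(\bar c,\bar z)$ feasible in~\eqref{E:dual}. By~\eqref{E:hard}, the pair~$(X,\bar z)$ shows that~$P^\star(\epsilon)\le\bar c+g_0(\bar z)+\eta$. Now take the infimum.

Part~(ii) is immediate if~$2\sqrt V\ge\xi$, since~$P^\star\le f_0(X^\dagger)$. Otherwise, choose~$\sqrt V<a<\xi/2$ and put~$\tau=2a/\xi$. For~$(c,z)$ feasible in~\eqref{E:dual}, the point
\[
(\bar c,\bar z)=(1-\tau)(c,z)+\tau\big(f_0(X^\dagger),\Phi(X^\dagger)\big)
\]
satisfies~$g_i(\bar z)\le-2a$. The function~$X$ in~\eqref{E:hard} is therefore feasible for~\eqref{P:sfp}. Hence~$P^\star\le(1-\tau)D^\star+\tau f_0(X^\dagger)$, and it remains to let~$a\downarrow\sqrt V$.
\end{proof}

\subsection{Sharpness of the bound}\label{S:sharp}

Keep~$\calY$ a Hilbert space and fix~$A$ and~$R$. Let~$\Gamma$ be the \emph{worst-case gap}, i.e., the supremum of~$P^\star-D^\star$ over programs of radius~$R$ with~$m=0$, $g_0(z)=\norm{y-z}^2$ for some~$y$, and finite~$D^\star$. Put
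\[
W=\sup_{s>0}sN(s).
\]

\begin{proposition}\label{T:sharp}
The following statements hold.
\begin{enumerate}[(i)]
\item $W\le\Gamma\le V$. Moreover, if~$0\le\epsilon<\sqrt W$, then~$P^\star(\epsilon)>D^\star$ for some strictly feasible program of radius~$R$.
\item If~$r\le2$ and~$W>0$, then
\[
V\le W\Big[1+\log\big(\norm{A}_{L_2\to\calY}^2\norm{R}_{L_2}^2/W\big)\Big].
\]
\item If~$A:L_2\to L_2$ is multiplication by~$\sqrt w$, with~$w\ge0$ bounded, then~$\Gamma=V=\int_\Omega wR^2$.
\item The factor~$2$ in Theorem~\ref{T:gap}(i) cannot be reduced.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)~The upper bound is Theorem~\ref{T:gap}(iii). For the rest, suppose~$\sigma(E,U)>s$. Take~$\calX=L_\infty$, $\calP=\{-1,0,1\}$, $F(x,\beta)=xR(\beta)U(\beta)$, and~$F_0(x,\beta)=\lambda(1-2\abs x)$, with~$\lambda>s\norm{R}_{L_\infty}^2$. Then~$f_0(X)=\lambda\,\fkm(X=0)$, so that every admissible~$X$ satisfies
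\[
f_0(X)+\norm{\Phi(X)}^2\ge s\int_ER^2 .
\]
Averaging~$X\equiv1$ and~$X\equiv-1$ shows that~$(0,0)\in\calC$. With~$g_0(z)=\norm z^2$ and~$m=0$, we get~$D^\star=0$ and~$P^\star\ge s\int_ER^2$. With~$g_0=0$ and the constraint~$\norm z\le\xi$, $\xi>0$, the function~$X\equiv0$ is strictly feasible and~$D^\star=0$, while~$P^\star(\epsilon)\ge s\int_ER^2-(\epsilon+\xi)^2$. Now optimize over~$s$ and~$E$ and take~$\xi$ small.

(ii)~Integrate~$N(s)\le\min(\norm R_{L_2}^2,W/s)$, noting that~$N(s)=0$ for~$s\ge\norm A^2_{L_2\to\calY}$.

(iii)~Here~$\sigma(E)$ is the essential infimum of~$w$ on~$E$. Hence~$N(s)=\int_{\{w>s\}}R^2$ and~$V=\int wR^2$. The first program in~(i), with~$E=\Omega$, $U=1$, and~$\lambda>\norm{wR^2}_{L_\infty}$, has exactly this gap.

(iv)~Let~$\Omega$ be one atom of unit mass, $A$ the identity on~$\setR$, $\calP=[0,1]$, $F(x)=x$, and~$F_0=g_0=0$. With~$R=1/2$ we have~$2\sqrt V=1$. For~$\epsilon<\tau<1$, the strictly feasible constraint~$z\ge\tau$ gives~$D^\star\le\lambda\tau<\lambda=P^\star(\epsilon)$.
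\end{proof}

A profile is non-increasing and right-continuous. If it has bounded support, it is therefore the distribution function of some bounded~$w$ on an interval. By~(iii), no bound on~$\Gamma$ that depends only on such a profile can improve on~$V$.

\subsection{A necessary and sufficient condition for strong duality}

We now drop the radius assumption. We also allow~$\calY$ to be \emph{$2$-smooth}, meaning that~$\norm\cdot^2$ satisfies~\eqref{E:curv} for some~$L$. Hilbert spaces qualify, as does~$L_q$ for~$2\le q<\infty$, with~$L=q-1$~\cite{BCL}.

\begin{theorem}\label{T:iff}
Let~$\calY$ be $2$-smooth. Then~$P^\star=D^\star$ for every strictly feasible program with measurement operator~$A$ if and only if~$A$ has no stable set. If~$A$ has a stable set, then~$D^\star/P^\star$ can be made arbitrarily small with~$P^\star>0$, $F_0=g_0=0$, $\calP=[0,1]$, and~$F$ linear in~$x$.
\end{theorem}

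Theorem~\ref{T:iff} contains~\cite[Thm.~1]{CER}. Its hypothesis only asks for approximate null vectors on each set, where~\cite{KR} asks for exact ones. For scalar features on~$[0,1]$ and operators on~$L_2$, it can also be derived from~\cite{Ran}. That case of the criterion is thus not new, although the proof here is different.

\begin{proof}[Proof of Thm.~\ref{T:iff}]
Suppose that no set is stable. Take~$(\bar c,\bar z)\in\calC$ with~$g_i(\bar z)<0$ for~$i\ge1$, generated by~$X_1,\dots,X_n$. By Proposition~\ref{T:dual}, it suffices to show that~$P^\star\le\bar c+g_0(\bar z)$.

Replace each~$X_j$ by~$X_1$ on the set where~$\max_k\norm{F[X_k]}>b$. By dominated convergence, the resulting change in~$(\bar c,\bar z)$ vanishes as~$b\to\infty$. Since the~$g_i$ are continuous, we may thus assume that~$\norm{F[X_j]-F[X_1]}\le2b$ for all~$j$. Lemma~\ref{T:round} now applies with~$R=2b$ and~$V=0$. For each~$\gamma>0$, it gives a splice~$X_\gamma$ with
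\[
f_0(X_\gamma)+\gamma\norm{\Phi(X_\gamma)-\bar z}^2\le\bar c+1/\gamma .
\]
As~$f_0$ is bounded below on~$\calS$, we have~$\Phi(X_\gamma)\to\bar z$ when~$\gamma\to\infty$. Hence~$X_\gamma$ is eventually feasible and~$P^\star\le\bar c+g_0(\bar z)$.

Conversely, let~$s=\sigma(E,U)>0$ and~$0<\tau<1/2$. Take~$\calX=L_\infty$, $\calP=[0,1]$, $F_0=g_0=0$, and~$F(x,\beta)=xU(\beta)$, with the constraint
\[
\norm{z-\tau AU}^2\le s\tau^2\fkm(E)/2 .
\]
The function~$\tau\ind_E$ is strictly feasible. Every feasible~$X$ has~$\int_E(X-\tau)^2\le\tau^2\fkm(E)/2$, so it vanishes on at most half of~$E$. Thus~$P^\star\ge\lambda\fkm(E)/2$. Averaging~$\ind_E$ and~$0$ with weights~$\tau$ and~$1-\tau$ gives~$0\le D^\star\le\lambda\tau\fkm(E)\le2\tau P^\star$.
\end{proof}

For measurements in~$L_q$ with~$q<2$, one might hope to keep the theorem by measuring stability in the $L_q$-norm. This is not possible.

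\begin{proposition}\label{T:haar}
For each~$1<q<2$, there are a bounded operator~$A$ on~$L_q[0,1]$ and a constant~$c>0$ such that
\begin{enumerate}[(i)]
\item $\inf_{0\ne f\in L_q(E)}\norm{Af}_{L_q}/\norm f_{L_q}=0$ whenever~$\fkm(E)>0$;
\item $\norm{Af}_{L_q}\ge c\norm f_{L_2}^2$ whenever~$\abs f\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{A:haar}.
\end{proof}

Since~$\norm f_{L_q}\le\norm f_{L_2}$, property~(i) rules out stable sets. Nevertheless, consider the last program above with~$E=[0,1]$, $U=1$, and the constraint~$\norm{z-\tau A1}_{L_q}\le c\tau^2/2$. By~(ii), it has~$P^\star\ge\lambda/2$, while~$D^\star\le\lambda\tau$. Property~(ii) also shows that~$A$ is not narrow, so the answer to~\cite[Problem~1.6]{MPRS} is negative for every~$1<q<2$.

\section{Applications}\label{S:apps}

We now compute the bound in two situations excluded by~\cite[Thm.~1]{CER}: infinitely many samples and point masses.

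\subsection{Spectral estimation from infinitely many samples}

Let~$\Omega=[0,1)$ carry the Lebesgue measure and let~$\calK=\setR$. Write~$e_t(\varphi)=\exp(2\pi\sqrt{-1}\,t\varphi)$ and~$\hat f(t)=\int fe_{-t}$. For a symmetric set of sampling times~$T=-T\subseteq\setZ$, define
\[
A:L_2\to\ell_2(T),\qquad Af=(\hat f(t))_{t\in T}.
\]
The nonlinearity~$F$ remains arbitrary. The lower Beurling density of~$T$ is
\[
D^-=\lim_{n\to\infty}\ \min_{a\in\setZ}\frac{\abs{T\cap[a,a+n)}}{n}.
\]
It vanishes exactly when~$T$ has arbitrarily long gaps.

\begin{proposition}\label{T:fourier}
Every strictly feasible program with this operator has zero duality gap if and only if~$D^-=0$. For constant~$R$,
\[
\Gamma\le V\le(RD^-)^2 .
\]
If~$T$ is periodic, then~$\Gamma\ge(RD^-)^2/19$. If~$T=q\setZ$, then~$\Gamma=(RD^-)^2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{A:fourier}.
\end{proof}

The role of long gaps is akin to the construction by Nazarov and Olevskii~\cite{NO} of indicator functions whose spectrum lies in a sparse union of long intervals. In the periodic, or multi-coset, case, the worst-case gap is determined up to a constant by the sampling rate.

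\begin{example}
Let~$T$ be~$\setZ$ with the intervals~$\pm[2^k,2^k+k]$, $k\ge1$, removed. Then~$D^-=0$ and strong duality holds. However, $A$ is injective on~$L_2([0,1/4])$. Indeed, for nonzero~$f$ in this space, $\hat f$ extends to an entire function of exponential type at most~$\pi/2<2$. By Jensen's formula, it cannot have~$(2-o(1))u$ zeros in the disk of radius~$u$ as~$u\to\infty$. Consequently, the vector measure~$E\mapsto A\ind_E$ on~$[0,1/4]$ misses the midpoint~$\frac12A\ind_{[0,1/4]}$. The exact convexity on which~\cite{CER} relies, and which~\cite{KR} characterizes, is false here.
\end{example}

\begin{example}
Vector features cover the saturated sinusoids of~\cite{CER}. Let~$\rho$ be odd and Lipschitz, let~$X\in L_2[0,1/2]$ be real, and consider
\[
z_t=\int_0^{1/2}\rho[X(\varphi)\cos(2\pi\varphi t)]\,d\varphi,\qquad t\in T,
\]
where~$T\subseteq\{1,2,\dots\}$ has~$\liminf_n\abs{T\cap[1,n]}/n=0$. Expand~$\rho(x\cos u)=\sum_{k\ge1}a_k(x)\cos ku$ and put~$F(x)=(ka_k(x))_{k\ge1}\in\ell_2$. Parseval's identity gives~$\norm{F(x)}\le\mathrm{Lip}(\rho)\abs x$. Then~$z=A(F[X])$, where
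\[
(AU)_t=\sum_{k\ge1}\frac1k\int_0^{1/2}U_k(\varphi)\cos(2\pi\varphi kt)\,d\varphi .
\]
By Bessel's and the Cauchy--Schwarz inequalities, $A$ is bounded from~$L_2(\Omega;\ell_2)$ to~$\ell_2(T)$, and its terms with~$k>K$ have total norm at most~$K^{-1/2}$.

The set~$\bigcup_{k\le K}kT$ has arbitrarily long gaps. Fix~$E$ and~$U$, and let~$f_n=\ind_E\cos(2\pi n\varphi)$, with~$n\to\infty$ along integers whose distance to this set tends to infinity. The first~$K$ terms of~$A(f_nU)$ are bounded by tails of the square-summable cosine coefficients of~$U_1,\dots,U_K$, so they tend to zero. Meanwhile~$\norm{f_n}_{L_2}^2\to\fkm(E)/2$. Hence~$\sigma(E,U)\le1/K$ for every~$K$, and Theorem~\ref{T:iff} gives strong duality.
\end{example}

\subsection{Finite and coherent dictionaries}

Let~$\fkm$ be the counting measure on~$\{1,\dots,n\}$ and let~$R=1$. The numbers~$s_k=\max_{\abs E=k}\sigma(E)$ are non-increasing, so~$N(s)=\abs{\{k:s_k>s\}}$ and
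\begin{equation}\label{E:finite}
V=s_1+\dots+s_n .
\end{equation}

Suppose that~$z\in\setR^p$ is a sum of~$n$ terms, the $j$-th of which ranges over a set of radius~$r_j>0$. Rescale the features so that~$R=1$ and~$AU=\sum_jr_jU(j)$. Then~$\sigma(E)\le\min_{j\in E}r_j^2$, and~$\sigma(E)=0$ when~$\abs E>p$. Thus~$V$ is at most the sum of the~$p$ largest~$r_j^2$. With zero cost and~$G=\norm{\cdot-z}^2$, Lemma~\ref{T:round} then recovers the radius bound of~\cite{Starr}.

For scalar features, $A$ is a matrix and~$s_k$ is the maximum, over all choices of~$k$ columns, of the least eigenvalue of their Gram matrix. Coherence makes these numbers small. Consider the $n\times n$ step dictionary used in change point detection, whose $j$-th column~$a_j$ consists of~$j$ ones followed by zeros. Here~$\norm{a_j}^2=j$ and~$\norm{a_j-a_l}^2=\abs{j-l}$. For any~$j_1<\dots<j_k$, one of~$j_1,j_2-j_1,\dots,j_k-j_{k-1}$ is at most~$n/k$. Hence~$s_k\le n/k$, and since~$s_1=n$,
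\[
n\le\Gamma\le V\le n(1+\log n).
\]
In contrast, any bound that uses only the dimension and the column norms is at least~$n(n+1)/2$. By Proposition~\ref{T:sharp}(iii), that is the worst-case gap for orthogonal columns of the same norms.

\section{Conclusion}

The duality gap of a sparse functional program is governed by the sets on which its measurement operator is stably invertible. Non-atomicity together with finite dimensionality is one way to exclude such sets. When they exist, the integral of their sizes bounds the gap, with sharp constants for least squares fits and for the relaxation of the constraints. These results concern optimal values and do not assert that the primal infimum is attained. Two questions remain open: whether the logarithmic factor in Proposition~\ref{T:sharp}(ii) can be removed by a finer spectral quantity, and what replaces stable sets for measurements in~$L_q$, $1<q<2$.

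\begin{thebibliography}{99}

\bibitem{CER} L.~F.~O. Chamon, Y.~C. Eldar, and A.~Ribeiro, ``Functional nonlinear sparse models,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020, arXiv:1811.00577.

\bibitem{AP} R.~J. Aumann and M.~Perles, ``A variational problem arising in economics,'' \emph{J. Math. Anal. Appl.}, vol.~11, 1965.

\bibitem{LZ} Z.-Q. Luo and S.~Zhang, ``Dynamic spectrum management: Complexity and duality,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~2, 2008.

\bibitem{Uhl} J.~J. Uhl, Jr., ``The range of a vector-valued measure,'' \emph{Proc. Amer. Math. Soc.}, vol.~23, 1969.

\bibitem{KR} J.~F.~C. Kingman and A.~P. Robertson, ``On a theorem of Lyapunov,'' \emph{J. London Math. Soc.}, vol.~43, 1968.

\bibitem{KP} D.~Kalogerias and S.~Pougkakiotis, ``Strong duality in risk-constrained nonconvex functional programming,'' arXiv:2206.11948.

\bibitem{Sagara} N.~Sagara, ``Optimality conditions for nonconvex variational problems with integral constraints in Banach spaces,'' arXiv:1902.09533.

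\bibitem{Ran} B.~Randrianantoanina, ``On sign embeddings and narrow operators on $L_2$,'' arXiv:1604.02710.

\bibitem{Ros} H.~P. Rosenthal, ``Embeddings of $L^1$ in $L^1$,'' \emph{Contemp. Math.}, vol.~26, 1984.

\bibitem{MPRS} V.~Mykhaylyuk, M.~Popov, B.~Randrianantoanina, and G.~Schechtman, ``Narrow and $\ell_2$-strictly singular operators from $L_p$,'' arXiv:1211.4854.

\bibitem{Starr} R.~M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol.~37, 1969.

\bibitem{AE} J.-P. Aubin and I.~Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, 1976.

\bibitem{KCA} T.~Kerdreux, I.~Colin, and A.~d'Aspremont, ``An approximate Shapley--Folkman theorem,'' arXiv:1712.08559.

\bibitem{BLOPW} J.~F. Bonnans, K.~Liu, N.~Oudjane, L.~Pfeiffer, and C.~Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' arXiv:2204.02366.

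\bibitem{DX} S.~S. Dey and J.~Xu, ``Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley--Folkman perspective,'' arXiv:2601.19003.

\bibitem{Lin} J.~Lindenstrauss, ``A short proof of Liapounoff's convexity theorem,'' \emph{J. Math. Mech.}, vol.~15, 1966.

\bibitem{Lar} K.~G. Larsen, ``Constructive discrepancy minimization with hereditary L2 guarantees,'' in \emph{Proc. STACS}, 2019.

\bibitem{NTZ} A.~Nikolov, K.~Talwar, and L.~Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{Proc. STOC}, 2013.

\bibitem{Lue} D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol.~115, 1994.

\bibitem{NO} F.~Nazarov and A.~Olevskii, ``A function with support of finite measure and `small' spectrum,'' in \emph{50 Years with Hardy Spaces}. Birkh\"auser, 2018.

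\bibitem{Ste} C.~Stegall, ``Optimization of functions on certain subsets of Banach spaces,'' \emph{Math. Ann.}, vol.~236, 1978.

\bibitem{Pal} R.~E.~A.~C. Paley, ``A remarkable series of orthogonal functions~(I),'' \emph{Proc. London Math. Soc.}, vol.~34, 1932.

\bibitem{Lan} H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, 1967.

\bibitem{SS} D.~A. Spielman and N.~Srivastava, ``An elementary proof of the restricted invertibility theorem,'' \emph{Israel J. Math.}, vol.~190, 2012.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{T:round}}\label{A:round}

We minimize a penalized objective over mixtures whose weights vary with~$\beta$ and show that the minimizer is a splice. Since the penalty is not weakly lower semicontinuous, we obtain a minimizer from the Hilbert space case of a classical result.

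\begin{theorem}[Stegall's variational principle~\cite{Ste}]\label{T:stegall}
Let~$\Theta$ be a non-empty, closed, bounded, convex subset of a Hilbert space. Let~$J:\Theta\to\setR$ be norm lower semicontinuous and bounded below. Then there are continuous linear functionals~$\ell$ of arbitrarily small norm such that~$J+\ell$ attains its minimum on~$\Theta$.
\end{theorem}

We may assume~$V<\infty$. Put~$U_j=F[X_j]$ and~$\psi_j=F_0[X_j]+\lambda\ind_{\{X_j\ne0\}}$. Let~$\Theta\subset L_2(\Omega;\setR^n)$ be the set of functions with values in the probability simplex. For~$\theta\in\Theta$, define
\begin{align*}
c(\theta)&=\int_\Omega\sum_j\theta_j\psi_j,\qquad z(\theta)=A\Big(\sum_j\theta_jU_j\Big),\\
v(\theta)&=\int_\Omega\sum_{j<k}\theta_j\theta_k\norm{U_j-U_k}^2,\\
u(\theta)&=\int_\Omega\sum_{j<k}\theta_j\theta_k .
\end{align*}
All four maps are bounded and, by dominated convergence, norm continuous on~$\Theta$. The first two are affine, and splices correspond to those~$\theta$ whose values are vertices of the simplex. The points~$(c(\theta),z(\theta))$ therefore include a dense subset of~$\calC_\calS$. It thus suffices to prove the lemma at~$(c(\theta^0),z(\theta^0))$, for an arbitrary~$\theta^0\in\Theta$.

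The integrand of~$v$ is the variance of the distribution that puts mass~$\theta_j(\beta)$ on~$U_j(\beta)$. It is at most~$R(\beta)^2$ and vanishes where~$\theta(\beta)$ is a vertex. Define the potential
\[
\Psi(x)=\int_0^\infty\min\{x,N(s)\}\,ds,\qquad x\ge0 .
\]
It is continuous, with~$\Psi(0)=0$ and~$0\le\Psi\le V$. For~$\delta>0$, let
\begin{align*}
J(\theta)={}&c(\theta)+G(z(\theta))+L\Psi(v(\theta))\\
&+\delta Lv(\theta)+\delta u(\theta).
\end{align*}
This function is continuous. It is bounded below because~$G$ has a continuous affine minorant. Theorem~\ref{T:stegall} gives a linear~$\ell$ with~$\abs\ell\le\delta$ on~$\Theta$ and a minimizer~$\theta$ of~$J+\ell$.

We claim that the set~$S$ on which~$\theta(\beta)$ is not a vertex is null. Suppose that~$\fkm(S)>0$. For~$\beta\in S$, let~$j=j(\beta)$ and~$k=k(\beta)$ be the first two indices with positive weight, and set~$H=U_j-U_k$. Given~$f\in L_\infty(S)$ with~$\abs f\le\min(\theta_j,\theta_k)$ on~$S$, let~$\theta^\pm\in\Theta$ be obtained by adding~$\pm f$ to~$\theta_j$ and~$\mp f$ to~$\theta_k$. For a function~$\phi$ on~$\Theta$, write
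\[
\Delta\phi=\tfrac12[\phi(\theta^+)+\phi(\theta^-)]-\phi(\theta).
\]
Since~$\Delta\ell=0$, minimality gives~$\Delta J\ge0$. On the other hand, $\Delta c=0$, and direct expansion and~\eqref{E:curv} give
\begin{equation}\label{E:second}
\begin{gathered}
\Delta u=-\int_Sf^2,\qquad\Delta v=-\int_Sf^2\norm H^2,\\
\Delta(G\circ z)\le L\norm{A(fH)}^2 .
\end{gathered}
\end{equation}

If~$H=0$ on a subset of~$S$ of positive measure, take~$f=\min(\theta_j,\theta_k)$ there and~$f=0$ elsewhere. Moving mass between equal points changes neither~$z$ nor~$v$. Hence~$\Delta J=\delta\Delta u<0$, a contradiction.

We may therefore assume that~$H\ne0$ a.e.\ on~$S$. Then~$v_0=v(\theta)$ satisfies
\begin{equation}\label{E:v0}
0<v_0\le\int_SR^2 .
\end{equation}
Let~$s_0$ be the length of the interval~$\{s>0:N(s)\ge v_0\}$, so that~$0\le s_0\le V/v_0$. This number plays two roles.

First, it bounds the stability of~$S$. If~$s>s_0$, then~$N(s)<v_0\le\int_SR^2$ by~\eqref{E:v0}, and~\eqref{E:V} forces~$\sigma(S)\le s$. Hence
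\begin{equation}\label{E:s0}
\sigma(S)\le s_0 .
\end{equation}
Second, it is a supergradient of~$\Psi$ at~$v_0$. Indeed, for all~$x\ge0$,
\[
\min\{x,N\}\le\min\{v_0,N\}+(x-v_0)\ind_{\{N\ge v_0\}} .
\]
Integrating over~$s$ yields~$\Psi(x)\le\Psi(v_0)+s_0(x-v_0)$, and so
\begin{equation}\label{E:psi}
\Delta(\Psi\circ v)\le s_0\,\Delta v .
\end{equation}

Put~$U=H/\norm H$ on~$S$. By~\eqref{E:s0}, there is~$g\in L_\infty(S)$ with
\begin{equation}\label{E:g}
\norm{A(gU)}^2<(s_0+\delta)\norm g_{L_2}^2 .
\end{equation}
The sets~$S_b=\{\beta\in S:\min(\theta_j,\theta_k,\norm H)\ge1/b\}$ increase to~$S$ up to a null set. Since~$r<\infty$, both sides of~\eqref{E:g} are continuous under the truncation~$g\ind_{S_b}\to g$. We may thus assume that~$g$ vanishes outside some~$S_b$. Then~$f=\tau g/\norm H$ is an allowed perturbation for small~$\tau>0$. Combining~\eqref{E:second}, \eqref{E:psi}, and~\eqref{E:g},
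\[
\Delta J\le L\tau^2\big[\norm{A(gU)}^2-(s_0+\delta)\norm g_{L_2}^2\big]<0 .
\]
This contradiction proves the claim.

Thus~$\theta$ defines a splice~$X\in\calS$, and~$u(\theta)=v(\theta)=0$. Comparing with~$\theta^0$,
\begin{align*}
f_0(X)+G(\Phi(X))&=J(\theta)\le J(\theta^0)+2\delta\\
&\le c(\theta^0)+G(z(\theta^0))+LV\\
&\quad+\delta\big[L\norm R_{L_2}^2+\fkm(\Omega)+2\big].
\end{align*}
Since~$\delta>0$ is arbitrary, the lemma follows.\hfill$\square$

\section{Proof of Proposition~\ref{T:haar}}\label{A:haar}

For a dyadic interval~$I\subseteq[0,1)$, let~$I^-$ be its left half and let~$h_I=\ind_{I^-}-\ind_{I\setminus I^-}$ be its Haar function. Paley's inequality~\cite{Pal} states that, for~$1<u<\infty$, the $L_u$-norms of~$\sum_Ia_Ih_I$ and of its square function~$(\sum_Ia_I^2\ind_I)^{1/2}$ are equivalent, with constants depending only on~$u$. Define
\[
S1=0,\qquad Sh_I=h_{I^-},\qquad A=\mathrm{Id}-2^{1/q}S .
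\]
The map~$I\mapsto I^-$ is injective and~$S$ does not increase the square function. Hence~$A$ is bounded on every~$L_u$, $1<u<\infty$.

The operator~$S$ maps zero-mean functions to zero-mean functions and multiplies their $L_2$-norm by~$2^{-1/2}$. Since~$A1=1$, orthogonality gives
\[
\norm{Af}_{L_2}\ge(2^{1/q-1/2}-1)\norm f_{L_2}
\]
for all~$f\in L_2$, and the constant is positive because~$q<2$. Let~$q'$ be the conjugate exponent. If~$\abs f\le1$, H\"older's inequality gives
\[
\norm{Af}_{L_2}^2\le\norm{Af}_{L_q}\norm{Af}_{L_{q'}}\le\norm A_{L_{q'}\to L_{q'}}\norm{Af}_{L_q}.
\]
These two inequalities prove~(ii).

For~(i), fix~$n$ and a dyadic interval~$I_0$. Put~$I_{k+1}=I_k^-$, $\alpha=\fkm(I_0)^{1/q}$, and~$f=\sum_{k=0}^{n-1}2^{k/q}h_{I_k}$. The image telescopes:
\[
Af=h_{I_0}-2^{n/q}h_{I_n},\qquad\norm{Af}_{L_q}\le2\alpha .
\]
For~$k<n$, the square function of~$f$ is at least~$2^{k/q}$ on~$I_k\setminus I_{k+1}$, a set of measure~$2^{-k-1}\fkm(I_0)$. Hence~$\norm f_{L_q}\ge c_qn^{1/q}\alpha$ for some~$c_q>0$.

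Finally, $\abs f\le n2^n$ whatever the choice of~$I_0$. By Lebesgue's density theorem, we can choose~$I_0$ with~$\fkm(I_0\setminus E)\le(n2^n)^{-q}\fkm(I_0)$. Then~$\norm{f-f\ind_E}_{L_q}\le\alpha$, and for large~$n$,
\[
\frac{\norm{A(f\ind_E)}_{L_q}}{\norm{f\ind_E}_{L_q}}\le\frac{2+\norm A_{L_q\to L_q}}{c_qn^{1/q}-1}.
\]
The right-hand side tends to zero.\hfill$\square$

\section{Proof of Proposition~\ref{T:fourier}}\label{A:fourier}

By scaling, we may take~$R=1$. For~$I\subseteq\setZ$, let~$\Pi_I$ be the orthogonal projection of complex~$L_2$ onto the closed span of~$\{e_t\}_{t\in I}$. Since~$T$ is symmetric, $\Pi_T$ preserves real functions. Hence~$\sigma(E)$ is also the infimum of~$\norm{\Pi_Tf}^2/\norm f^2$ over complex~$f\in L_2$ supported in~$E$.

\emph{Upper bound.} Suppose that~$s=\sigma(E)>0$. We show that~$s\le D^-$ and~$\fkm(E)\le D^-$. Let~$I$ be a block of~$n$ consecutive integers that minimizes~$\abs{T\cap I}$, and put
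\[
\eta_n=\sum_{k\in I}\sum_{t\notin I}\abs{\hat\ind_E(t-k)}^2=\sum_{l\in\setZ}\min(\abs l,n)\abs{\hat\ind_E(l)}^2 .
\]
By dominated convergence, $\eta_n=o(n)$. Testing with~$\ind_Ee_k$, $k\in I$, gives
\[
sn\fkm(E)\le\sum_{k\in I}\sum_{t\in T}\abs{\hat\ind_E(t-k)}^2\le\abs{T\cap I}\,\fkm(E)+\eta_n ,
\]
and so~$s\le D^-$.

For the second inequality we follow Landau's argument~\cite{Lan}. The operator~$B=\ind_E\Pi_I\ind_E$ has eigenvalues in~$[0,1]$, with~$\operatorname{tr}B=n\fkm(E)$ and~$\operatorname{tr}(B-B^2)=\eta_n$. The eigenvalues not exceeding~$1-s$ sum to at most~$\eta_n/s$. Hence at least~$n\fkm(E)-\eta_n/s$ eigenvalues exceed~$1-s$. A nonzero~$f$ in the span of their eigenvectors is supported in~$E$ and satisfies~$\norm{f-\Pi_If}^2<s\norm f^2\le\norm{\Pi_Tf}^2$. Thus~$\hat f$ cannot vanish identically on~$T\cap I$. Counting dimensions gives~$\abs{T\cap I}\ge n\fkm(E)-\eta_n/s$, and so~$\fkm(E)\le D^-$.

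It follows that~$N\le D^-\ind_{(0,D^-)}$ and~$\Gamma\le V\le(D^-)^2$. In particular, no set is stable when~$D^-=0$.

\emph{Bounded gaps.} If~$D^->0$, there is~$q$ such that every block~$[t,t+q)$ meets~$T$. Let~$E=[0,1/(4\pi q)]$ and~$f\in L_2(E)$. The sequence~$\hat f(t+1)-\hat f(t)$ has $\ell_2$-norm~$\norm{(e_{-1}-1)f}\le\norm f/(2q)$. Compare each~$\hat f(t)$ with the value at the first sampling time in~$[t,t+q)$. Each sampling time is used at most~$q$ times, so
\[
\norm f\le\sqrt q\,\norm{Af}+\norm f/2 .
\]
Hence~$E$ is stable. The first assertion now follows from Theorem~\ref{T:iff}.

\emph{Periodic sampling.} Let~$T$ consist of~$k\ge1$ residue classes modulo~$q$, so that~$D^-=k/q$. Then~$\Pi_T$ acts on the vectors~$(f(\varphi+l/q))_{l=0}^{q-1}$, $0\le\varphi<1/q$, by a fixed real circulant orthogonal projection~$M$ of rank~$k$, whose diagonal entries equal~$k/q$. For~$E=\bigcup_{l\in S}[l/q,(l+1)/q)$, we have~$\fkm(E)=\abs S/q$, and~$\sigma(E)$ is the least eigenvalue of the principal submatrix~$M_S$.

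A singleton~$S$ gives~$W\ge k/q^2$. This settles the case~$T=q\setZ$, where~$k=1$, and gives~$W\ge(D^-)^2/19$ for~$k\le19$. For larger~$k$ we use restricted invertibility~\cite{SS}: for a nonzero real $q\times q$ matrix~$M$ and~$0<\tau<1$, some set of at least~$\lfloor\tau^2\norm M_F^2/\norm M^2\rfloor$ columns has a Gram matrix with least eigenvalue at least~$(1-\tau)^2\norm M_F^2/q$. Here~$\norm M_F^2=k$, $\norm M=1$, and the Gram matrix is~$M_S$. Taking~$\tau=1/2$ and~$k\ge19$,
\[
W\ge\frac{\lfloor k/4\rfloor}{q}\cdot\frac{k}{4q}\ge\frac{(k-3)k}{16q^2}\ge\frac{k^2}{19q^2}.
\]
Since~$\Gamma\ge W$ by Proposition~\ref{T:sharp}, the proof is complete.\hfill$\square$

\end{document}
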